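# Exact Bahadur–Kiefer laws for conditional quantiles at the root of a regression function

Claude

*Autonomous unpublished manuscript*

A quantile of the response at the root $\theta$ of a regression function can be estimated from the last $k$ responses of the Robbins–Monro process $X_{n+1}=X_n-cY_n/n$. Mukerjee (1992) bounded the Bahadur remainder of this estimator for large gains $c$ and windows $k$ of intermediate length. We obtain the representation for every $c>0$, uniformly over $\log n\ll k\le n$, and find the exact almost sure constant in the remainder. For large gains the order is $\{[\log(n/k)+\log\log n]/k\}^{3/4}$. The constant is Kiefer's when $k=o(n)$; when $k=n$ it is Kiefer's if and only if an explicit variance inequality holds. Small gains give different orders and a random constant. For large gains, the quantile of all $n$ responses is asymptotically normal at rate $n^{1/2}$.

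*AMS subject classifications.* Primary 62G05; secondary 62L20, 60F15, 60F05.

*Key words and phrases.* Bahadur–Kiefer representation, conditional quantile, Robbins–Monro process, moving window, functional law of the iterated logarithm.

## 1. Introduction

Let $F(\cdot|x)$ be the distribution function (d.f.) of the response of a system at the control setting $x$. Its mean $m(x)$ has a unique root $\theta$, and its variance is $\sigma^2(x)$. The Robbins–Monro (RM) (1951) process with gain $c>0$ is

$$X_{n+1}=X_n-cY_n/n,\tag{1}$$

where $Y_n$ has d.f. $F_n=F(\cdot|X_n)$ given the past. Its behavior is governed by $a=cm'(\theta)$. For $a>1/2$ it obeys a law of the iterated logarithm (LIL) and is close to a weighted sum of independent variables [Gaposhkin and Krasulina (1974), Kersting (1977), Ruppert (1982)]. For $a\le1/2$ it converges more slowly [Major and Révész (1973), Lai and Robbins (1979)].

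Fix $0<p<1$ and let $\xi$ be the $p$-quantile of $F(\cdot|\theta)$. For $1\le k\le n$ put $I_n=\{n-k+1,\dots,n\}$. A sum with no stated range is over $i\in I_n$. Set

$$\hat F_n(y)=\frac1k\sum I(Y_i\le y),\qquad \bar F_n(y)=\frac1k\sum F_i(y),\qquad \bar X_n=\frac1k\sum X_i .$$

The estimator $\hat\xi_n$ is the $[kp]$th order statistic of $\{Y_i:i\in I_n\}$, and $\xi_n$ denotes the $p$-quantile of $\bar F_n$. We write $\log_2n=\log\log n$ and $\log_3n=\log\log_2n$. These two, and $\log n$, are read as 1 when they are undefined or less than 1.

For $a>1/2$ and $(n/\log_2n)^{1/2}\ll k\ll n$, Mukerjee (1992) proved that, almost surely (a.s.),

$$\hat\xi_n-\xi=\frac1{kf}\sum[p-I(Z_i\le\xi)]+O\big((\log_2n/n)^{1/2}\big)+O(k^{-3/4}\log n).\tag{2}$$

Here the $Z_i$ are i.i.d. with d.f. $F(\cdot|\theta)$, and $f$ is their density at $\xi$. We know of no later sharpening of (2).

For a complete i.i.d. sample, the representation is due to Bahadur (1966) and the exact size of its remainder to Kiefer (1967). Wu (2005) and Kulik (2007) treat stationary sequences, and Russo (1988) gives strong laws for quantiles of moving i.i.d. blocks. Bahadur expansions for quantile recursions, such as that of Li, Lei and Wu (2026), concern the iterates rather than the responses. An exact law for $\hat\xi_n$ must take account of three effects together:

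1. The window moves, which gives the remainder more opportunities to be large.
2. The levels $F_i(\hat\xi_n)$ vary with $i$. For long windows their spread is at least of the order of the sampling error.
3. This spread is produced by the same responses that produce the sampling error.

We show that the remainder behaves like a normal variable whose variance is proportional to the $L^1$ norm of the profile $i\mapsto F_i(\hat\xi_n)-p$. We then find the joint limit points of the profile and the remainder. Deriving Kiefer's constant from a joint functional LIL is an idea of Deheuvels and Mason (1992). The coupling with the $Z_i$ and the use of Freedman's inequality come from Mukerjee (1992). The norming $\log(n/k)+\log_2n$ is familiar from Csörgő and Révész (1979).

## 2. Main results and proofs

The conditions on the process (1) are as follows.

**C1.** $m(x)=\alpha(x-\theta)+o(x-\theta)$ as $x\to\theta$, with $\alpha>0$. Thus $a=c\alpha$.

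**C2.** $\inf\{m(x)(x-\theta):\eta\le|x-\theta|\le1/\eta\}>0$ for $0<\eta<1$.

**C3.** $\sigma^2(x)\to\sigma^2(\theta)=\sigma^2>0$ as $x\to\theta$, and $EX_1^2<\infty$.

**C4.** $m^2(x)+\sigma^2(x)\le K(1+x^2)$ for a constant $K$.

**C5.** $\sup_{|x-\theta|<\epsilon_0}\int|y-m(x)|^{2+\gamma}F(dy|x)<\infty$ for some $\gamma,\epsilon_0>0$.

Mukerjee states C2 as a sign condition, which is equivalent for continuous $m$. We use it only to ensure that $X_n\to\theta$ a.s., which holds under C2–C4 [Robbins and Siegmund (1971)].

**Theorem 1** [Gaposhkin and Krasulina (1974)]. *Under C1–C5, if $a>1/2$, then*

$$\limsup_n\pm\Big(\frac n{2\log_2n}\Big)^{1/2}(X_n-\theta)=\frac{c\sigma}{(2a-1)^{1/2}}\quad a.s.$$

The remaining conditions concern the window and the response. Condition C7 is Mukerjee's. Conditions C8 and C9 are needed only outside the range of (2).

**C6.** $k=k_n$ satisfies $k/\log n\to\infty$ and $k/n\to\lambda\in[0,1]$.

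**C7.** The derivative $f(y|x)=F_y(y|x)$ exists for $x$ near $\theta$. Also $f=f(\xi|\theta)>0$ and $f_y(\xi|\theta)$ exists. The derivatives $F_x$ and $f_x$ exist and are bounded near $(\xi,\theta)$.

**C8.** $F(\cdot|x)\to F(\cdot|\theta)$ weakly as $x\to\theta$.

**C9.** $m(x)=\alpha(x-\theta)+O((x-\theta)^2)$, and $F(y|x)$ is twice continuously differentiable near $(\xi,\theta)$.

Let $\beta=-F_x(\xi|\theta)/f$, the slope of the conditional quantile at $\theta$, and let $\tau^2=p(1-p)/f^2$.

Put $U_i=F_i(Y_i)$, randomized uniformly over the jump if $F_i$ jumps at $Y_i$. Then $U_i$ is uniform on $(0,1)$ and independent of $\mathcal F_{i-1}=\sigma(X_1,U_1,\dots,U_{i-1})$, and $Y_i=F_i^{-1}(U_i)$. The variables $Z_i=F^{-1}(U_i|\theta)$ are i.i.d. with d.f. $F(\cdot|\theta)$. Write

$$\zeta_i=p-I(Z_i\le\xi)=p-I(U_i\le p),\qquad T_n=\frac1k\sum\zeta_i .$$

The rates are expressed through

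$$L=\log(n/k)+\log_2n,\qquad \delta=(L/k)^{1/2},\qquad b_n=(\log_2n/n)^{1/2},\qquad r=\delta\rho^{1/2},$$

where $\rho$, the envelope $x_n$ and the normalizer $f_n$ are as follows.

| | $x_n$ | $\rho$ | $f_n$ |
|---|---|---|---|
| $a>1/2$ | $b_n$ | $\delta$ | $f$ |
| $a=1/2$ | $(2\log n\,\log_3n/n)^{1/2}$ | $\delta+kx_n/n$ | $f(\xi_n\mid X_n)$ |
| $a<1/2$ | $n^{-a}$ | $\delta+kx_n/n$ | $f(\xi_n\mid X_n)$ |

Define the remainder $R_n$ by

$$\hat\xi_n-\xi=\frac1{kf_n}\sum[p-I(Z_i\le\xi)]+(\xi_n-\xi)+R_n.\tag{3}$$

**Theorem 2.** *Assume C1–C5 and C7, and also C9 if $a\le1/2$. Let $k_0(n)/\log n\to\infty$. Then a.s., uniformly over $k_0(n)\le k\le n$,*

$$R_n=O(r),\qquad \xi_n-\xi=\beta(\bar X_n-\theta)+o(x_n)=O(x_n).$$

For $a>1/2$ we have $r=(L/k)^{3/4}$, so Theorem 2 contains (2). The next two theorems give the exact constants.

Let $B=(B_1,B_2)$ be a Brownian motion whose covariance matrix $\Sigma$ is that of $(\zeta_1,Z_1)$. This matrix is nonsingular because $Z_1$ has a continuous d.f. For $a>1/2$ and $\lambda>0$ define

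$$\mathcal X(s)=-cs^{-a}\int_0^st^{a-1}dB_2(t),\qquad \bar{\mathcal X}=\frac1\lambda\int_{1-\lambda}^1\mathcal X(s)\,ds,\qquad G_0=\frac{B_1(1)-B_1(1-\lambda)}{\lambda^{1/2}},$$

$$G(u)=G_0-\lambda^{1/2}f\beta\,[\mathcal X(1-\lambda+\lambda u)-\bar{\mathcal X}],\qquad v_\lambda^2=\sup_\chi\operatorname{Var}\int_0^1\chi(u)G(u)\,du.\tag{4}$$

The supremum is over measurable $\chi$ with values $\pm1$. Set $v_0^2=p(1-p)$.

**Theorem 3.** *Let $a>1/2$. Assume C1–C7, and also C8 if $\lambda>0$. Then*

$$\limsup_n\pm(k/L)^{3/4}R_n=2^{5/4}3^{-3/4}\,v_\lambda^{1/2}/f\quad a.s.\tag{5}$$

*Always $v_\lambda\ge v_0$, with equality for all sufficiently small $\lambda$. Moreover, $v_1=v_0$ if and only if*

$$\omega^2:=\frac{2a}{2a-1}\,\frac{\beta^2\sigma^2}{\alpha^2}\le\tau^2.\tag{6}$$

With $v_\lambda=v_0$, the right side of (5) is Kiefer's constant.

For small gains, put $h_0(u)=[(1-\lambda+\lambda u)^{-a}-1]/\lambda$, read as $a(1-u)$ if $\lambda=0$. Let $h=h_0-\int_0^1h_0$.

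**Theorem 4.** *Let $a\le1/2$. Assume C1–C9 and $kx_n/(n\rho)\to\mu$, which holds with $\mu=1$ if $\lambda>0$. If $a<1/2$, then $W=\lim n^a(X_n-\theta)$ exists and is finite and nonzero a.s. If $a=1/2$, put $W=c\sigma$. In both cases*

$$\limsup_n\pm R_n/r=\Lambda(W)^{1/2}/f\quad a.s.,$$

*where*

$$\Lambda(w)=\max_{|x|\le1}\,2(1-x^2)\int_0^1\big|(1-\mu)\sqrt2\,v_0x-\mu f\beta w\,h(u)\big|\,du .$$

*In particular, for $k=n$, a.s.,*

$$\limsup_n\pm\frac{n^{(1+a)/2}R_n}{(\log_2n)^{1/2}}=2\Big(\frac{a(1-a)^{1/a-2}|\beta W|}{f}\Big)^{1/2}\qquad(a<1/2),$$

$$\limsup_n\pm\frac{n^{3/4}R_n}{(2\log n\,\log_3n)^{1/4}(\log_2n)^{1/2}}=\Big(\frac{2c\sigma|\beta|}{f}\Big)^{1/2}\qquad(a=1/2).$$

In the proofs we take $\theta=0$ and assume the conditions of Theorem 2. Statements about random variables hold a.s. unless another mode is named. Implied constants may depend on the sample point, whereas $C_0$ denotes an absolute constant that may change from line to line. Until Theorem 2 is proved, all estimates are uniform over $k_0(n)\le k\le n$.

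We will often use

$$\rho\to0,\qquad b_n\le\delta(k/n)^{1/2},\qquad x_n\le\rho n/k,\qquad \log n=o(kr).\tag{7}$$

The last relation holds because $kr\ge k^{1/4}L^{3/4}$, and $L\ge\frac12\log n$ when $k\le n^{1/2}$. Let $I_n^+=\{i\ge1:n-2k<i\le n+k\}$. Considering $k\le n/4$ and $k>n/4$ separately gives

$$\sum_{i\in J}(n/i)^{1/2}\le4(k|J|)^{1/2}\qquad\text{for }J\subset I_n^+.\tag{8}$$

The first two lemmas collect facts of a familiar kind in the form needed here.

**Lemma 1.** *Let $d_i$ be martingale differences such that $E(|d_i|^{2+\gamma}|\mathcal F_{i-1})$ is bounded by a constant and $E(d_i^2|\mathcal F_{i-1})\to s^2$, where $s\ge0$ is constant. Then*

$$\limsup_n(2n\log_2n)^{-1/2}\Big|\sum_{i\le n}d_i\Big|\le s.$$

*If $s>0$ and $A_n=(2\log n\,\log_3n)^{-1/2}\sum_{i\le n}i^{-1/2}d_i$, then for each $\epsilon>0$,*

$$\limsup_n|A_n|\le s,\qquad \limsup_N\ \min_{N\le n\le N^{1+\epsilon}}A_n\ge s/(1+\epsilon).$$

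**Proof.** We may take $\gamma\le2$. Let $w_i=1$ or $w_i=i^{-1/2}$. The Skorokhod embedding [Hall and Heyde (1980), Theorem A.1] represents $\sum_{i\le n}w_id_i$ as a standard Brownian motion $B_0$ at time $t_1+\dots+t_n$. The conditional means of $t_i/w_i^2$ tend to $s^2$, and the moments of order $1+\gamma/2$ are bounded.

Hence the series of the conditionally centered variables $t_i/(iw_i^2)$ converges. The clock is therefore $s^2n+o(n)$ in the first case and $s^2\log n+o(\log n)$ in the second. The Brownian LIL gives both upper bounds.

Strassen's (1964) theorem gives, for every fixed $K>1$,

$$\limsup_{t\to\infty}\ \inf_{t\le u\le Kt}B_0(u)/(2t\log_2t)^{1/2}=1.$$

Taking $s^2\log N\sim(1+\epsilon)t$ and $K>(1+\epsilon)^2$ proves the lower bound. □

**Lemma 2.** *Put $W_n=X_n/x_n$ and $X_n^*=-cn^{-a}\sum_{i\le n}i^{a-1}Z_i$.*

(i) *$X_n=O(x_n)$, and $X_i-X_n=O(\rho(n/i)^{1/2})$ uniformly for $i\in I_n^+$.*

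(ii) *If $a>1/2$ and C8 holds, then $X_n=X_n^*+o(b_n)$.*

(iii) *If $a\le1/2$ and $\eta>0$, then $X_i=(n/i)^aX_n+o(\rho)$ uniformly for $i\in I_n^+$ with $i\ge\eta n$.*

(iv) *If $a<1/2$, then $W_n$ has a finite limit $W$, which is nonzero under C8. If $a=1/2$, then $W_n$ has the two properties of $A_n$ in Lemma 1, with $s=c\sigma$.*

**Proof.** Let $\varepsilon_i=[Y_i-m(X_i)]I(|X_i|<\epsilon_0)$. Lemma 1 applies to $\varepsilon_i$ with $s=\sigma$. Under C8 it also applies to $\varepsilon_i-Z_i$ with $s=0$, since weak convergence and convergence of second moments imply $L^2$ convergence of quantile functions.

By C5 and the Borel–Cantelli lemma, $Y_i=O(i^{1/2-\gamma'})$ for some $\gamma'>0$. Expanding $(i+1)^aX_{i+1}-i^aX_i$ and summing, we obtain

$$n^aX_n=X_1-c\sum_{i<n}i^{a-1}(\varepsilon_i+\Delta_i),\qquad \Delta_i=m(X_i)-\alpha X_i+O(i^{-1/2-\gamma'}).\tag{9}$$

If $a>1/2$, Theorem 1 gives $X_n=O(b_n)$, so $\Delta_i=o(b_i)$. Summation by parts and Lemma 1 then give (ii).

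Let $a\le1/2$ and $0<b<a$, and put $e_n=n^b|X_n|$. Summation by parts gives $\sum_{i<n}i^{a-1}\varepsilon_i=O(n^{a-b})$. Since $m(X_i)-\alpha X_i=o(X_i)$, (9) yields

$$e_n\le O(1)+\tfrac12\max_{i<n}e_i.$$

Thus $X_n=O(n^{-b})$. Taking $b>a/2$ and using C9, we find that $\sum_{i\ge1}i^{a-1}|\Delta_i|<\infty$. For $a=1/2$, part (iv) now follows from Lemma 1. For $a<1/2$, the martingale in (9) is bounded in $L^2$, so $W$ exists.

On $\{W=0\}$ we have

$$X_n=cn^{-a}\sum_{i\ge n}i^{a-1}(\varepsilon_i+\Delta_i).$$

The contribution of the $\varepsilon_i$ is $O(b_n)$, by summation by parts. Hence a bound $X_n=O(n^{-b})$ with $b\ge a$ improves to $O(b_n+n^{-2b})$. After finitely many steps, $X_n=O(b_n)$. Under C8 it follows that

$$n^{1/2}X_n-cn^{1/2-a}\sum_{i\ge n}i^{a-1}Z_i\to0\quad\text{in probability on }\{W=0\}.$$

The second term is independent of $X_n$ and has a nondegenerate normal limit. The probability that the difference lies in $[-\epsilon,\epsilon]$ is therefore at most $O(\epsilon)+o(1)$. So $P(W=0)=0$.

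For (iii), subtract (9) at $i$ from (9) at $n$ and use $\Delta_i=o(x_i)$. This gives

$$X_i-(n/i)^aX_n=O(b_n)+o(x_nk/n).$$

Here $b_n=o(\rho)$, by (7) and $b_n=o(x_n)$.

It remains to prove the second part of (i). If $a>1/2$ or $k>n/4$, it follows from $x_n=O(\rho)$ and $x_i=O(x_n(n/i)^{1/2})$ for $i\le2n$. Otherwise it follows from (iii). □

**Lemma 3.** *We have*

$$\xi_n-\xi=[p-\bar F_n(\xi)]/f+O(x_n^2)=\beta\bar X_n+o(x_n).\tag{10}$$

*For each fixed $A$, uniformly for $|y-\xi_n|\le A\delta$:*

(i) *$\bar F_n(y)=p+f_n(y-\xi_n)+o(r)$;*

(ii) *$\sum_{i\in J}|F_i(y)-p|=O\big(\rho(k|J|)^{1/2}+1\big)$ for $J\subset I_n^+$;*

(iii) *$\sum|F_i(y)-\bar F_n(y)+f\beta(X_i-\bar X_n)|=o(k\rho)$.*

**Proof.** By C7 and the mean value theorem, $F$ is Lipschitz near $(\xi,0)$, and as $(y,x)\to(\xi,0)$,

$$f(y|x)=f+O(|y-\xi|+|x|),\qquad F(y|x)-F(y|0)=-f\beta x+o(x).\tag{11}$$

Only finitely many $X_i$ lie outside a fixed small neighborhood of 0. They can occur in $I_n$ for large $n$ only when $k\sim n$. Replacing them by 0 changes $\bar F_n$ and $\xi_n$ by $O(1/n)$, and the sums in (ii) and (iii) by $O(1)$. We may therefore disregard them.

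We have $k^{-1}\sum|X_i|=O(x_n)$. So $\bar F_n(\xi)=p-f\beta\bar X_n+o(x_n)$, and $\bar F_n'=f+O(x_n)$ within distance $O(x_n)$ of $\xi$. This proves (10).

Within distance $A\delta$ of $\xi_n$ we have $\bar F_n'=f_n+O(\rho)$. This follows from (11) if $a>1/2$, and from C9, Lemma 2(i) and (8) otherwise. Since $\delta\rho=o(r)$, (i) follows.

By Lemma 2(i), $F_i(y)-F_n(y)=O(\rho(n/i)^{1/2})$. Averaging over $I_n$ gives $F_n(y)=p+O(\rho)$, and (8) gives (ii).

Finally, consider $F_i(y)-F_n(y)+f\beta(X_i-X_n)$ as $i,n\to\infty$. It is $o(|X_i|+|X_n|)$ by (11), and it is $o(|X_i-X_n|)$ under C9. Use the first bound if $a>1/2$ and the second otherwise. In either case its mean absolute value over $I_n$ is $o(\rho)$. Subtracting its average proves (iii). □

Below, an interval of indices means a set of consecutive integers.

**Lemma 4.** *For $0\le l\le j$, fix a list of $N_{jl}$ pairs $(J,d)$. In each pair, $J\subset(0,2^j]$ is a nonrandom interval and $d$ is a martingale difference sequence with $|d_i|\le1$. For all large $j$, all $l$, all listed pairs and all subintervals $J'\subset J$,*

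$$\Big|\sum_{i\in J'}d_i\Big|\le C_0\big[(vH)^{1/2}+H\big],\qquad v=\sum_{i\in J}E(d_i^2|\mathcal F_{i-1}),\quad H=\log(jN_{jl}).$$

**Proof.** By Freedman's (1975) Theorem (1.6), the probability that $v\le w$ and some partial sum over $J$ reaches $t$ in absolute value is at most $2\exp\{-t^2/[2(t+w)]\}$. For $t=(2wx)^{1/2}+2x$ this is at most $2e^{-x}$.

Take $x=\log N_{jl}+4\log j$. Sum over the list, over $l$ and over $w\in\{1,2,4,\dots,2^j\}$. The total is $O(j^{-2})$, so the Borel–Cantelli lemma applies. A sum over $J'$ is a difference of two partial sums. □

Given $(n,k)$, define $j$ and $l$ by $2^{j-1}<n\le2^j$ and $2^l\le k<2^{l+1}$. Then $\log(j2^{j-l})=L+O(1)$.

For a fixed $\eta\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal J_{jl}$ consist of the intervals $(s,t]\subset(0,2^j]$ whose endpoints are multiples of $\eta2^l$. Let $\rho_{jl}\asymp\rho$ be the value of $\rho$ at $(2^j,2^l)$, and put

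$$\Gamma_{jl}=\{q\rho_{jl}/j^2:\ q\in\mathbb Z,\ |q|\le j^32^{j-l}\}.$$

Denote by $t^\circ$ a point of $\Gamma_{jl}$ nearest to $t$. By (7), $t-t^\circ=O(\rho/j^2)$ whenever $t=O(\rho+x_n)$.

For sequences $\pi,\pi'$ in $[0,1]$ write

$$M_J(\pi,\pi')=\sum_{i\in J}\big[I(U_i\le\pi_i)-I(U_i\le\pi_i')-\pi_i+\pi_i'\big].$$

If $\pi$ and $\pi'$ are predictable, the summands are martingale differences bounded by 1. Their conditional variances are at most $|\pi_i-\pi_i'|$.

**Lemma 5.** *Let each of $\pi(t)$ and $\pi'(t)$ be either the sequence $F_i(\xi+t)$ or the constant $p+t$, truncated to $[0,1]$. For fixed $A$, the following hold uniformly for $|t|,|t'|\le A(\rho+x_n)$ and intervals $J\subset(0,2^j]$ with $|J|\le3k$.*

(i) *$M_J(\pi(t),\pi(t^\circ))=o(kr)$.*

(ii) *If $J\in\mathcal J_{jl}$ and $J'$ is a subinterval of $J$, then*

$$\frac{|M_{J'}(\pi(t),\pi'(t'))|}{kr}\le C_0\Big(\frac1{k\rho}\sum_{i\in J}|\pi_i(t)-\pi_i'(t')|\Big)^{1/2}+o(1).$$

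**Proof.** For $t_1,t_2$ near 0 we have

$$\sum_{i\in J}|\pi_i(t_1)-\pi_i(t_2)|=O(k|t_1-t_2|+1).$$

Apply Lemma 4 to all intervals and all pairs of points of the finer grid $\Gamma_{jl}\cup(2^{-j}\mathbb Z\cap[-1,1])$. Here $H=O(j)$. For $t$ in this grid, the left side of (i) is $O((k\rho/j)^{1/2}+j)$. This is $o(kr)$, by (7) and $kr=(k\rho L)^{1/2}$.

Between adjacent points of the finer grid, monotonicity of $\pi_i(t)$ gives a further error of only $O(k2^{-j}+1)=O(1)$. This proves (i).

For (ii), replace $t$ and $t'$ by points of $\Gamma_{jl}$, using (i). The sum on the right changes by $o(k\rho)$. Now apply Lemma 4 to $\mathcal J_{jl}$ and pairs of points of $\Gamma_{jl}$. For this list $H\le C_0L$ for large $j$, and $L=o(kr)$. □

**Proof of Theorem 2.** The assertion about $\xi_n$ is (10). Let $S_n(y)=M_{I_n}((F_i(y))_i,p)$. Since $Y_i\le y$ if and only if $U_i\le F_i(y)$,

$$\hat F_n(y)=\bar F_n(y)-T_n+S_n(y)/k.\tag{12}$$

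With $\eta=1$, the window lies in a member of $\mathcal J_{jl}$ that is contained in $I_n^+$. Lemma 4 gives $T_n=O(\delta)$. Lemmas 3(ii) and 5(ii) give $S_n(y)=O(kr)$ uniformly for $|y-\xi_n|\le A\delta$, for every $A$. On this range, therefore,

$$\hat F_n(y)=p+f_n(y-\xi_n)-T_n+O(r).$$

Since $f_n\to f$ and $1/k=o(r)$, monotonicity of $\hat F_n$ gives $\hat\xi_n=\xi_n+T_n/f_n+O(r)$. □

From now on $k=k_n$ satisfies C6. Only finitely many responses repeat an earlier value, because $F(\cdot|x)$ is continuous for $x$ near 0. Hence $\hat F_n(\hat\xi_n)=p+O(1/k)$, and (12) with Lemma 3(i) gives

$$fR_n/r=-D_n+o(1),\qquad D_n=S_n(\hat\xi_n)/(kr)=O(1).\tag{13}$$

We compare $D_n$ with sums of independent variables. Let $\mathcal G$ be the countable set of nonzero left-continuous step functions on $(0,1]$ with rational values and breakpoints. For $g\in\mathcal G$ and large $n$ put

$$D_n(g)=\frac1{kr}M_{I_n}(\pi^{n,g},p),\qquad \pi_i^{n,g}=p+\rho\,g\Big(\frac{i-n+k}k\Big).$$

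We use two choices of a companion sequence $z_n$ and a quadratic form $Q$.

(A) Take $z_n=T_n/\delta$ and $Q(z)=z^2/v_0^2$.

(B) For $\lambda>0$, take the path $z_n(t)=(n\log_2n)^{-1/2}\sum_{i\le nt}(\zeta_i,Z_i)$, $0\le t\le1$, with the uniform norm. Take $Q(z)=\int_0^1\dot z^{\mathsf T}\Sigma^{-1}\dot z\,dt$ for absolutely continuous $z$ with $z(0)=0$, and $Q(z)=\infty$ otherwise.

We also need to thin the sequence of windows. For a dyadic $\eta\le1/4$, partition the integers into cells $((q-1)\eta2^l,q\eta2^l]$. Put two indices $n,n'$ in the same class if they have the same $(j,l)$, if $n$ and $n'$ share a cell, and if $n-k_n$ and $n'-k_{n'}$ share a cell.

Choose one representative from each class, and write $n'$ for that of $n$. Passing from $n$ to $n'$ multiplies $k,\delta,\rho$ and $r$ by $1+O(\eta)$. For fixed $\eta$ there are $O(2^{j-l})$ classes with given $(j,l)$. Hence

$$\sum_{\text{representatives}}e^{-(1+\epsilon)L}<\infty\qquad\text{for every }\epsilon>0.\tag{14}$$

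**Lemma 6.** *Let $g\in\mathcal G$. In both (A) and (B), the sequence $(z_n,D_n(g))$ is relatively compact, and its set of limit points is*

$$\mathcal K=\{(z,y):y^2\le\|g\|_1[2-Q(z)]\}.$$

*In (A), moreover, let $\mathcal O$ be an open set meeting $\mathcal K$, and let $\epsilon>0$. For every large $N$, the sequence visits $\mathcal O$ at some $n\in[N,N^{1+\epsilon}]$.*

**Proof.** In (B), first replace $Z_i$ by a centered truncation, and retain only the values of the path at $1/q,2/q,\dots,1$. In both cases we then have a finite-dimensional vector $V_n=(z_n,D_n(g))$. For this vector, $Q$ is understood as the quadratic form of the inverse of $\lim L\operatorname{Cov}(z_n)$.

The vector $V_n$ is a sum of independent centered vectors bounded by $O(1/(kr))=o(1/L)$. Also,

$$L\operatorname{Var}D_n(g)\to\|g\|_1,\qquad L\operatorname{Cov}(z_n,D_n(g))=O(\rho^{1/2})\to0.$$

A Taylor expansion shows that $L^{-1}\log E\exp(Lt^{\mathsf T}V_n)$ tends to $\frac12\lim L\operatorname{Var}(t^{\mathsf T}V_n)$ for every $t$. By the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6], $V_n$ satisfies the large deviation principle with speed $L$ and rate

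$$\tfrac12\big[Q(z)+y^2/\|g\|_1\big].\tag{15}$$

*Upper bound.* By (14), (15) and the Borel–Cantelli lemma, $\operatorname{dist}(V_{n'},\mathcal K)\to0$.

The sum $krD_n(g)$ consists of a fixed number of terms $M_J(p+t,p)$ with $t=O(\rho)$. On passing to $n'$, the endpoints of $J$ move by $O(\eta k)$ and $t$ moves by $O(\eta\rho)$. Lemma 5(ii) therefore gives

$$D_n(g)-D_{n'}(g)=O(\eta^{1/2})+o(1),\tag{16}$$

with an implied constant independent of $\eta$. Lemma 4, applied on $\mathcal J_{jl}$, gives the same estimate for $z_n-z_{n'}$. Letting $\eta\to0$ shows that $\operatorname{dist}(V_n,\mathcal K)\to0$.

*Lower bound.* Suppose first that $\lambda=0$. The windows $I_n$ with $2^{j-1}<n\le2^j$ cover $(2^{j-1},2^j]$. By the Vitali covering lemma, a disjoint subfamily has total length at least $2^{j-1}/3$. The sum of $e^{-L}=k/(n\log n)$ over this subfamily is at least $1/(6j)$. Let $\mathcal N$ collect these indices for all large even $j$. Their windows are disjoint, so the $V_n$, $n\in\mathcal N$, are independent.

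If $\lambda>0$, take $\mathcal N=\{\nu!:\nu\ge2\}$, and delete from $V_{\nu!}$ the terms with $i\le(\nu-1)!$. The resulting vectors are independent and still have rate (15). The deleted part has variance $o(1/L)$ and summands $o(1/L)$. Since $L\sim\log\nu$, it tends to 0 by Bernstein's inequality and the Borel–Cantelli lemma.

In both cases, the sum of $e^{-L}$ over $\mathcal N\cap[N,N^{1+\epsilon}]$ is at least a positive multiple of $1/\log_2N$. An open ball meeting $\mathcal K$ contains a point at which (15) is less than 1. So, for some $\epsilon'>0$, each of our independent vectors with large index lies in the ball with probability at least $e^{-(1-2\epsilon')L}$.

Since $L\ge\log_2N$, the probability that all those indexed in $[N,N^{1+\epsilon}]$ miss the ball is at most $\exp\{-(\log N)^{\epsilon'}\}$ for large $N$. This is summable over powers of 2. Using a countable base of balls and all rational $\epsilon$ proves the visiting assertion. In particular, every point of $\mathcal K$ is a limit point.

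*Completion of (B).* The Hartman–Wintner LIL bounds the limiting effect of truncation by a multiple of the standard deviation of the discarded part. The corresponding ellipsoids converge as the truncation level increases. So the finite-dimensional description of the limit set holds without truncation.

By Strassen's theorem, $z_n$ is relatively compact. The form $Q$ is the supremum of its finite-dimensional versions, so all limit points lie in $\mathcal K$. Conversely, each $(z,y)\in\mathcal K$ agrees with some limit point in the coordinate $y$ and at the times $1/q,\dots,1$. Two paths with $Q\le2$ that agree at these times differ by $O(q^{-1/2})$. The set of limit points is closed, so it contains $(z,y)$. □

Define the profile

$$g_n(u)=\rho^{-1}\big[T_n-f\beta(X_{i(u)}-\bar X_n)\big],\qquad i(u)=n-k+\lceil ku\rceil,\quad 0<u\le1.$$

Since $i(u)\ge nu$, Lemma 2(i) gives

$$g_n(u)=O(u^{-1/2})\quad\text{uniformly in }n\text{ and }u.\tag{17}$$

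**Lemma 7.** *For every $g\in\mathcal G$,*

$$|D_n-D_n(g)|\le C_0\|g_n-g\|_1^{1/2}+o(1).$$

**Proof.** By (12), $\bar F_n(\hat\xi_n)=p+T_n+O(r)$. Lemma 3(iii) therefore gives

$$\frac1{k\rho}\sum|F_i(\hat\xi_n)-\pi_i^{n,g}|=\|g_n-g\|_1+o(1).\tag{18}$$

Let $y=\xi+(\hat\xi_n-\xi)^\circ$. The symmetric difference of $I_n$ and $I_{n'}$ lies in two cells of length at most $\eta k$. By Lemmas 3(ii) and 5,

$$D_n=(kr)^{-1}M_{I_{n'}}\big((F_i(y))_i,p\big)+O(\eta^{1/4})+o(1).$$

Combining this with (16), we get

$$D_n-D_n(g)=(kr)^{-1}M_{I_{n'}}\big((F_i(y))_i,\pi^{n',g}\big)+O(\eta^{1/4})+o(1).$$

Apply Lemma 4 to these sums, listed over the representatives $n'$ and the points $y\in\xi+\Gamma_{jl}$. For large $j$ we have $H\le C_0L$. By (18) and Lemma 3(ii), the sum of conditional variances for the pair in question is at most

$$k\rho\big[\|g_n-g\|_1+O(\eta^{1/2})+o(1)\big].$$

This proves the assertion up to an error $O(\eta^{1/4})$, whose constant does not depend on $\eta$. Let $\eta\to0$. □

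**Proof of Theorems 3 and 4.** Suppose that along a subsequence $z_n\to z$ and $g_n\to g^*$ in $L^1$. Apply Lemmas 6 and 7, and let $g\in\mathcal G$ tend to $g^*$. Along that subsequence,

$$\limsup D_n^2\le\|g^*\|_1[2-Q(z)].\tag{19}$$

Conversely, fix $g\in\mathcal G$, a point $z$ with $Q(z)\le2$, and a sign. Lemma 6 supplies a subsequence on which

$$z_n\to z,\qquad D_n(g)\to\pm\{\|g\|_1[2-Q(z)]\}^{1/2}.\tag{20}$$

Suppose that $g_n\to g^*$ on these subsequences, with $g^*$ not depending on $g$. Letting $g\to g^*$ in Lemma 7 then gives

$$\limsup_n\pm D_n\ge\{\|g^*\|_1[2-Q(z)]\}^{1/2}.\tag{21}$$

In view of (13), it remains to identify the limiting profiles and maximize.

*The case $a>1/2$, $\lambda=0$.* Use (A). Since $b_n=o(\delta)$, we have $g_n-z_n\to0$ in $L^1$. Now (5) follows from (19), (21) and

$$\max_{x\ge0}x(2-x^2)=2^{5/2}3^{-3/2}.\tag{22}$$

*The case $a>1/2$, $\lambda>0$.* Use (B), and let $z_{n2}$ be the second coordinate of $z_n$. Integration by parts gives, for $s=i/n$,

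$$X_i^*/b_n=-c\Big[s^{-1}z_{n2}(s)-(a-1)s^{-a}\int_0^st^{a-2}z_{n2}(t)\,dt\Big].$$

By the LIL, $z_n(t)=O(t^{1/2})$ uniformly. Also $b_n/\delta\to\lambda^{1/2}$. Lemma 2(ii), (17) and dominated convergence show that $z_n\to z$ implies $g_n\to G^z$ in $L^1$. Here $G^z$ is given by (4) with $z$ in place of $B$.

For a Wiener integral $\ell(B)$, the Cauchy–Schwarz inequality gives $\sup_{Q(z)\le1}\ell(z)=\{\operatorname{Var}\ell(B)\}^{1/2}$. Hence

$$\sup_{Q(z)\le1}\|G^z\|_1=\sup_\chi\sup_{Q(z)\le1}\int_0^1\chi G^z=v_\lambda.$$

Since $G^z$ is linear in $z$, (5) follows from (19), (21) and (22).

*The case $a\le1/2$.* Use (A). By Lemma 2(iii), (17) and $\delta/\rho\to1-\mu$,

$$\|g_n-(1-\mu)z_n+\mu f\beta W_nh\|_1\to0.$$

If $W_n\to w$ along a subsequence, the substitution $z=\sqrt2\,v_0x$ shows that the maximum over $z$ of the right side of (19) is $\Lambda(w)$. For $a<1/2$ we have $W_n\to W\ne0$ by Lemma 2(iv), and (19) and (21) give the theorem. The randomness of $W$ causes no difficulty, because Lemmas 6 and 7 hold for all $g\in\mathcal G$ and all limit points outside a single null set.

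Let $a=1/2$. The function $\Lambda$ is even and convex, and $\limsup|W_n|\le c\sigma$. This gives the upper bound. By Lemma 2(iv), for each $\epsilon>0$ there are arbitrarily large $N$ such that $W_n\ge c\sigma/(1+2\epsilon)$ throughout $[N,N^{1+\epsilon}]$. The last assertion of Lemma 6 lets us choose the subsequence in (20) inside such ranges, with $\epsilon\to0$. Then $W_n\to c\sigma$ along it, and (21) gives the lower bound.

For $k=n$ we have $\mu=1$ and $h(u)=u^{-a}-(1-a)^{-1}$. Thus $\|h\|_1=2a(1-a)^{1/a-2}$ and $\Lambda(w)=2f|\beta w|\,\|h\|_1$. This gives the last two formulas of Theorem 4.

*Comparison of $v_\lambda$ with $v_0$.* Put $\tilde G=G-G_0$, so that $\int_0^1\tilde G=0$. If $\chi=1-2I_E$ and $E$ has measure $e$, then

$$\int_0^1\chi G=(1-2e)G_0-2\int_E\tilde G.\tag{23}$$

Taking $E$ empty gives $v_\lambda\ge v_0$. Changing the sign of $\chi$ if necessary, we may take $e\le1/2$. The standard deviation of (23) is then at most

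$$(1-2e)v_0+2e\sup_u\{\operatorname{Var}\tilde G(u)\}^{1/2}.$$

The supremum is $O(\lambda^{1/2})$ as $\lambda\to0$. So $v_\lambda=v_0$ for small $\lambda$.

Now let $\lambda=1$. For $s\le t$,

$$\operatorname{Cov}(G_0,\mathcal X(s))=-\frac{\Sigma_{12}}\alpha,\qquad \operatorname{Cov}(\mathcal X(s),\mathcal X(t))=\frac{c^2\sigma^2}{2a-1}s^{a-1}t^{-a}.\tag{24}$$

The first covariance does not depend on $s$, so $G_0$ and $\tilde G$ are independent. The second gives

$$\beta^2\operatorname{Var}\int_E\mathcal X\le\frac{2\beta^2c^2\sigma^2}{2a-1}\int_Et^{-a}\int_0^ts^{a-1}ds\,dt=e\,\omega^2,$$

with equality for $E=(0,e)$. Furthermore,

$$\int_E\tilde G=-f\beta\Big[(1-e)\int_E\mathcal X-e\int_{E^c}\mathcal X\Big],$$

and the two integrals on the right have nonnegative covariance. The variance of (23) is therefore at most

$$f^2\big[(1-2e)^2\tau^2+4e(1-e)\omega^2\big].$$

Under (6) this is at most $f^2\tau^2=v_0^2$. For $E=(0,e)$ and $e\to0$, the variance equals $f^2[\tau^2+4e(\omega^2-\tau^2)+o(e)]$. This exceeds $v_0^2$ for small $e$ if (6) fails. □

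We finish with the first-order consequences. Put $\tau_0=\tau$, and for $\lambda>0$ put $\tau_\lambda^2=\operatorname{Var}(G_0/f+\lambda^{1/2}\beta\bar{\mathcal X})$. By (24),

$$\tau_1^2=\tau^2+\omega^2-\frac{2\beta}{\alpha f}E[Z_1I(Z_1>\xi)].$$

**Theorem 5.** *Under the conditions of Theorem 3:*

(i) *$\limsup_n\pm[k/(2L)]^{1/2}(\hat\xi_n-\xi)=\tau_\lambda$ a.s.;*

(ii) *if $k/\log^3n\to\infty$, then $k^{1/2}(\hat\xi_n-\xi)\to N(0,\tau_\lambda^2)$ in distribution.*

**Proof.** By Theorem 2, $\hat\xi_n-\xi=T_n/f+\beta\bar X_n+o(\delta)$. If $\lambda=0$, the second term is $o(\delta)$, and (i) follows from case (A) of Lemma 6. If $\lambda>0$, use case (B) as in the preceding proof. The limit points of $(\hat\xi_n-\xi)/\delta$ are the values on $\{Q\le2\}$ of the linear functional that defines $\tau_\lambda$. This gives (i).

For (ii), note that $k^{1/2}R_n\to0$. By Egorov's theorem, there are an event $\Omega_0$ of probability arbitrarily close to 1 and constants $\eta_i\to0$ such that, on $\Omega_0$,

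$$|\Delta_i|+|p-F_i(\xi)-f\beta X_i|\le\eta_i(|X_i|+i^{-1/2})\quad\text{for all }i.$$

Put $e_n=n^{1/2}\|X_nI_{\Omega_0}\|_2$. By (9) and Minkowski's inequality,

$$e_n\le O(1)+cn^{1/2-a}\sum_{i<n}i^{a-3/2}\eta_i(e_i+1)\le O(1)+\tfrac12\max_{i<n}e_i.$$

So $e_n$ is bounded. With (10), this gives

$$\xi_n-\xi=\beta\bar X_n+o_P(n^{-1/2})=O_P(n^{-1/2}).$$

For $\lambda=0$, the central limit theorem for $T_n$ completes the proof.

For $\lambda>0$, C8 gives $E(\varepsilon_i-Z_i)^2\to0$. Then (9) yields $\|(X_n-X_n^*)I_{\Omega_0}\|_2=o(n^{-1/2})$. Thus

$$\hat\xi_n-\xi=\frac{T_n}f+\frac\beta k\sum X_i^*+o_P(n^{-1/2}).$$

The leading terms form a weighted sum of the i.i.d. vectors $(\zeta_i,Z_i)$, $i\le n$. After multiplication by $k^{1/2}$, the largest weight tends to 0 and the variance tends to $\tau_\lambda^2$. Lindeberg's theorem gives (ii). □

## 3. Concluding remarks

1. Mukerjee's central limit theorem requires $k=o(n/\log_2n)$. Theorem 5 allows $k=n$ and so reaches the rate $n^{1/2}$. For the median with additive normal errors, $\beta=\alpha$ and $\tau_1^2=\sigma^2[\pi/2-1+1/(2a-1)]$. When $a>1$, this is smaller than the asymptotic variance of the sample median of observations taken at $\theta$ itself. In the same example, (6) reads $a\ge\pi/(2\pi-4)\approx1.376$. At the usual optimal gain $a=1$, the constant in (5) is therefore strictly larger than Kiefer's.

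2. The i.i.d. sum in Mukerjee's Theorem 2 is printed with range $1,\dots,k$, while its proof produces the range $I_n$ used in (2). The difference matters for almost sure statements. His Theorem 3(ii) has $\log_2n$ where our Theorem 5(i) has $L$. The two agree if $\log(n/k)=o(\log_2n)$, but for $k=[n^{2/3}]$ the upper limit with the norming $\log_2n$ is infinite.

3. No monotonicity of $k_n$ is required, and the uniformity in Theorem 2 permits windows chosen from the data. The condition $k/\log n\to\infty$ cannot be relaxed to $k\sim C\log n$. At that length, even i.i.d. moving quantiles are not strongly consistent [Book and Truax (1976)].

4. Replacing $f_n$ by $f$ in (3) changes $R_n$ by $O(\delta x_n)$, which is negligible if $\lambda>0$ or $a\ge1/4$. For $a<1/2$, windows with $k=o(n^{2(1+a)/3}\log^{1/3}n)$ have $\mu=0$, and Theorem 4 again gives Kiefer's constant.

5. The constants in Theorems 3 and 4 are positive except when $a\le1/2$, $\mu=1$ and $\beta=0$. In that case we have shown only that $R_n=o(r)$.
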